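# NONDEGENERATE PONTRYAGIN OPTIMALITY CONDITIONS FOR GENERALIZED BILEVEL OPTIMAL CONTROL PROBLEMS UNDER WEAK QUALIFICATIONS OF THE STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bilevel optimal control problem with one pure state constraint on the leader and a variational inequality, parametrized by the final state, on the follower. For continuously differentiable data, a regular follower and a partially calm gap reformulation, we prove a nondegenerate maximum principle without convexity of the velocity sets. The usual integral-type qualification at the initial point is replaced by a weak Slater condition, which covers state constraints of every order when the gradients are Hölder continuous. No qualification of the state constraint is needed for analytic control-affine systems with a polytope or a ball as control set, provided that the optimal control is analytic at the initial time. The measure multiplier may have infinite mass near that time. It is finite under a first-order condition weaker than the integral-type one. Examples show that infinite mass is unavoidable and that the exponent in the Slater condition is sharp.

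**Keywords.** Degeneracy; Gap function; Generalized bilevel programming; Maximum principle; State constraints.

**2020 Mathematics Subject Classification.** 49K15, 49J52, 90C33.

## 1. INTRODUCTION

State constraints have been part of optimal control theory since its first decade, and they enter the maximum principle through a measure. When the fixed initial state lies on the boundary of the constraint, a Dirac mass at the initial time satisfies the principle along every feasible trajectory. Bilevel optimal control problems inherit this degeneracy from the leader's system.

The phenomenon has been studied extensively. In the 1980s and 1990s, Dubovitskii and Dubovitskii [1, 2] investigated when a meaningful maximum principle exists. Arutyunov and Aseev [3] obtained nondegenerate conditions from an inward pointing velocity, and their regularity requirements in time were relaxed in [4, 5]. Ferreira, Fontes, and Vinter [6] treated nonconvex problems, assuming that some control points inward faster than the optimal one, by a fixed amount, at almost every time of an initial interval. For refinements, see [7, 8]. Lopes, Fontes, and de Pinho [9] replaced this inequality by an integral one, for convex velocity sets. Karamzin and Pereira [10] handled higher-order constraints under controllability conditions of the corresponding order. On the bilevel side, Benita, Dempe, and Mehlitz [11] derived a nondegenerate principle for a convex follower. El Idrissi, Lafhim, and Ouakrim [12, Theorem 4.2] passed to variational inequalities by combining [9] with the gap function penalization of Ye, Zhu, and Zhu [13].

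In this paper, we strengthen [12, Theorem 4.2] in three ways (Theorem 4.4).

1. Its conclusion holds without convexity and without a uniform inward rate. It suffices that an inward direction, at an angle bounded away from tangency, exist on a set of times having positive measure in every initial interval.
2. If the measure is only required to be finite away from the initial time, a weak Slater condition suffices. With Hölder continuous gradients, this extends the positive-measure criterion to constraints of every order.
3. With such measures, no qualification of the state constraint is needed in two classes of control-affine problems. One consists of analytic problems whose optimal control is analytic at the initial time and whose control set is, for instance, a polytope or a ball. The other consists of smooth single-input problems with a compact control set and a well-defined order at the initial point.

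To our knowledge, these results are new for single-level problems too. Unlike several of the works above, we treat only one state constraint and differentiable data. We keep partial calmness for the explicit follower multipliers. We also state three technical requirements that are missing from [12]; Remark 5.2 shows that the theorem there fails without any one of them.

Section 2 fixes the notation, and Section 3 introduces the bilevel problem and its penalization. The optimality conditions are proved and illustrated in Section 4. Section 5 compares them with earlier results and examines their sharpness, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1. Basic tools

Norms are Euclidean, and $1_E$ is the indicator of $E$. The letter $C$ denotes a positive constant that may change from line to line. We write $N$ and $\partial$ for the limiting normal cone and subdifferential, and $\partial^c$ for the Clarke subdifferential.

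Let $\Omega$ be locally closed and $J$ Lipschitz near $e\in\Omega$, and let $E=\{(e',c):e'\in\Omega,\ c\ge J(e')\}$. By [14, Theorem 8.9 and Corollary 10.9],
$$(\zeta,-\tau)\in N(E,(e,J(e)))\ \Longrightarrow\ \tau\ge0,\quad \zeta\in\tau\partial J(e)+N(\Omega,e).\tag{2.1}$$

We use the following weighted form of the standard chattering lemma.

**Lemma 2.1.** *Let $\vartheta_j\ge0$ be finitely many measurable functions on $[0,T]$ with sum at most one. Let $h_j$ be integrable vector functions, and let $\mu:(0,T]\to(0,\infty)$ be nondecreasing. Then there are disjoint measurable sets $E_j$ such that*
$$\Big|\int_0^t(1_{E_j}-\vartheta_j)h_j\Big|\le\mu(t)\qquad\text{for all }j\text{ and }0<t\le T.$$

*Proof.* Partition $(0,T]$ into intervals $(t',t'']$, accumulating only at $0$, such that $\int_{t'}^{t''}\sum_j|h_j|\le\mu(t')$. On each of them, Lyapunov's convexity theorem provides disjoint sets for which $\int_{t'}^{t''}(1_{E_j}-\vartheta_j)h_j=0$. Take their unions. Only the interval containing $t$ contributes to the integral over $[0,t]$. □

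### 2.2. Optimal control problems with pure state inequality constraints

Let $\mathscr U\subset\mathbb R^m$ be a nonempty Borel set. A pair $(x,u)$, with $x\in W^{1,1}([0,T],\mathbb R^n)$ and $u$ measurable, is *admissible* if
$$\dot x=\phi(t,x,u),\quad u(t)\in\mathscr U\ \text{ a.e.},\qquad x(0)=x_0,\qquad g(t,x(t))\le0\ \text{ on }[0,T].$$
Fix an admissible pair $(x^*,u^*)$. We assume the following on a tube $|x-x^*(t)|\le\varepsilon_0$, whose radius may be decreased at will.

**(H1)** $\phi$ is continuous and is $C^1$ in $x$. The map $\phi(t,\cdot,w)$ is $\varsigma(t,w)$-Lipschitz, where $\varsigma$ is measurable and $\varsigma(\cdot,u^*(\cdot))\in L^1$.

**(H2)** $g$ is upper semicontinuous and is $C^1$ in $x$, and $\nabla_xg$ is continuous in $(t,x)$.

Set
$$A(t)=\nabla_x\phi(t,x^*(t),u^*(t)),\qquad g^*(t)=g(t,x^*(t)),\qquad\gamma(t)=\nabla_xg(t,x^*(t)).$$
The contact set $I=\{t:g^*(t)=0\}$ is closed. With $\Phi$ the transition matrix of $A$, put
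$$k(s,t)=\gamma(s)^\top\Phi(s,t),\qquad \xi[h](t)=\int_0^t\Phi(t,\sigma)h(\sigma)\,d\sigma .$$
For a measurable $\mathscr U$-valued control $v$, possibly constant, define
$$\Delta_v(t)=\phi(t,x^*(t),v(t))-\phi(t,x^*(t),u^*(t)),$$
$$\varsigma_v(t)=\sup_{|x-x^*(t)|\le\varepsilon_0}|\nabla_x\phi(t,x,v(t))-\nabla_x\phi(t,x,u^*(t))|.$$
We call $v$ a *comparison control* if $|\Delta_v|+\varsigma_v\in L^1$.

**Definition 2.2.** Let $\lambda$ be a nonnegative Borel measure on $(0,T]$, finite on compact subsets and supported in $I$. Let $R:(0,T]\to\mathbb R^n$. We call $(R,\lambda)$ an *extremal pair* if
$$R(t)^\top=R(T)^\top\Phi(T,t)-\int_{[t,T]}k(s,t)\,\lambda(ds)\qquad(0<t<T)\tag{2.2}$$
and, for almost every $t$, we have $R(t)^\top\Delta_w(t)\le0$ for all $w\in\mathscr U$.

Consider the single-level problem
$$\min\ J(x(T),y)\quad\text{subject to }(x,u)\text{ admissible},\quad y\in\mathbb R^d,\quad (x(T),y)\in\Omega.\tag{2.3}$$
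Here $J$ is Lipschitz and $\Omega$ is locally closed near $e^*=(x^*(T),y^*)$. Throughout, local minimality refers to the norm of $(x,y)$ in $W^{1,1}\times\mathbb R^d$. We say that the *nondegenerate principle holds* if there are an extremal pair and $\tau\ge0$ with
$$\tau+|R(T)|+\lambda((0,T])>0,\qquad(-R(T),0)\in\tau\partial J(e^*)+N(\Omega,e^*).\tag{2.4}$$

## 3. THE PROBLEM AND ITS REFORMULATION

The problem studied in [12] is
$$\min_{x,u,y}\ f(x(T),y)\quad\text{subject to }(x,u)\text{ admissible},\quad y\in S(x(T)),\tag{GBOCP}$$
where
$$K(a)=\{z\in\mathbb R^d:G(a,z)\le0\},\qquad S(a)=\{y\in K(a):\langle F(a,y),y-z\rangle\le0\ \ \forall z\in K(a)\},$$
and $G$ takes values in $\mathbb R^q$. The gap function is
$$\varphi_{GF}(a,y)=\sup_{z\in K(a)}\langle F(a,y),y-z\rangle .$$
Let $\Lambda(a,y)$ be the set of maximizers. Then $\operatorname{gph}S=\{G\le0,\ \varphi_{GF}=0\}$. At a local minimizer $(x^*,u^*,y^*)$, write $a^*=x^*(T)$ and $e^*=(a^*,y^*)$, and assume the following.

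**(H3)** $f$, $F$ and $G$ are $C^1$. The system $G(a^*,\cdot)\le0$ satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) at every point of $K(a^*)$.

**(H4)** A fixed compact set meets $\Lambda(a,y)$ for all $(a,y)$ near $e^*$.

For $z\in\Lambda(e^*)$, the set
$$\mathscr B(z)=\{\eta\in\mathbb R^q_+:F(e^*)+\nabla_zG(a^*,z)^\top\eta=0,\ \eta^\top G(a^*,z)=0\}$$
is nonempty by the MFCQ. The next statement is the known sensitivity estimate for value functions (see [15, Section 6.5] and [16]), applied to $-\varphi_{GF}$.

**Proposition 3.1.** *Under (H3) and (H4), $\varphi_{GF}$ is Lipschitz near $e^*$. Moreover, $\partial^c\varphi_{GF}(e^*)$ lies in the convex hull of the vectors*
$$\big(\nabla_aF(e^*)^\top(y^*-z)-\nabla_aG(a^*,z)^\top\eta,\ \ \nabla_yF(e^*)^\top(y^*-z)+F(e^*)\big),$$
*where $z\in\Lambda(e^*)$ and $\eta\in\mathscr B(z)$.*

**Definition 3.2.** The problem is *partially calm* at $(x^*,u^*,y^*)$ if, for some $\beta>0$, this point is a local minimizer of (2.3) with $J=f+\beta\varphi_{GF}$ and $\Omega=\{G\le0\}$.

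Since $\varphi_{GF}$ is Lipschitz near $e^*$, this agrees with the usual definition by [12, Proposition 3.4].

## 4. NECESSARY OPTIMALITY CONDITIONS

All the conditions below concern an arbitrarily short initial interval $[0,\delta]$, with $\delta<T$. We say that $(L_\nu)$ holds, for $0<\nu\le1$, if there is $\ell\in L^1$ such that, in the tube and for $t\le\delta$,
$$|\nabla_x\phi(t,x,u^*(t))-A(t)|\le\ell(t)|x-x^*(t)|^\nu,\qquad|\nabla_xg(t,x)-\gamma(t)|\le C|x-x^*(t)|^\nu .$$
Condition $(L_0)$ is void.

**(Q) Weak Slater condition.** For some $\nu\in[0,1]$, $(L_\nu)$ holds and there exist

- comparison controls $v_1,\dots,v_M$,
- measurable weights $\theta_j\ge0$ with $\theta=\sum_j\theta_j\le1$,
- a constant $c>0$ and a function $\rho\in L^1$ with $\rho\ge\max_j(|\Delta_{v_j}|+\nu\varsigma_{v_j})$,

such that $\xi^0=\xi[\sum_j\theta_j\Delta_{v_j}]$ and $\Theta(t)=\int_0^t\theta\rho$ satisfy
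$$\Theta(t)>0,\qquad g^*(t)+\gamma(t)^\top\xi^0(t)\le-c\,\Theta(t)^{1+\nu}\qquad(0<t\le\delta).\tag{4.1}$$

The size $\Theta$ of the variation may tend to zero arbitrarily fast as $t\downarrow0$.

For $r\ge2$, the constraint has *order at least $r$* if there are $C^2$ functions $\psi_0=g,\psi_1,\dots,\psi_{r-1}$ near $(0,x_0)$ with
$$\partial_t\psi_j(t,x)+\nabla_x\psi_j(t,x)^\top\phi(t,x,w)=\psi_{j+1}(t,x)\qquad(w\in\mathscr U,\ j\le r-2).$$
Every constraint has order at least one, with $\psi_0=g$. Put $\gamma_r=\nabla_x\psi_{r-1}(0,x_0)$. We consider four more explicit situations.

**(N)** $g^*<0$ on $(0,\delta]$.

**(I$_r$)** The constraint has order at least $r$. Either $r=1$ and $\nu=0$, or $r\ge2$ and $(L_\nu)$ holds with $\nu>0$. For some control $v$ and some $c>0$, the set
$$\mathscr D=\{t:\gamma_r^\top\Delta_v(t)<-c\,(|\Delta_v(t)|+\nu\varsigma_v(t))\}$$
has positive measure in every interval $(0,\delta')$.

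**(S)** $\mathscr U\subset\mathbb R$ is compact. Near $(0,x_0)$, $\phi=\phi_0(t,x)+w\phi_1(t,x)$, where $\phi_0$, $\phi_1$ and $g$ are $C^2$. For some $r$, the constraint has order at least $r$ and $\gamma_r^\top\phi_1(0,x_0)\ne0$.

**(A)** $\mathscr U$ is compact. Near $(0,x_0)$, $\phi=\phi_0(t,x)+B(t,x)w$, where $\phi_0$, $B$ and $g$ are real analytic. On $[0,\delta]$, $u^*$ agrees a.e. with a function analytic at $0$, still denoted by $u^*$. There are finitely many functions $e_j$, analytic at $0$, such that for $0<t\le\delta$ and $0\le\eta\le1$,
$$\mathscr U-u^*(t)\subset\Big\{\sum_jc_je_j(t):c_j\ge0\Big\},\qquad\operatorname{dist}\big(\eta e_j(t),\,[0,1]\,(\mathscr U-u^*(t))\big)\le C\eta^2.\tag{4.2}$$

Requirement (4.2) is automatic in the usual cases. If $\operatorname{co}\mathscr U$ is a polytope with vertices $w_j$, take $e_j=w_j-u^*$. If $\mathscr U$ is the closed unit ball and $|u^*|\equiv1$, take $-u^*$ and the projections of the vectors $\pm\mathbf e_i$ onto $(u^*)^\perp$, where $(\mathbf e_i)$ is the standard basis. If $|u^*|\not\equiv1$, then $|u^*|<1$ for small $t>0$, and one takes $\pm\frac12(1-|u^*|^2)\mathbf e_i$.

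Our first result concerns (2.3). Its proof combines Ekeland's principle with chattering variations, a classical method (see [17, 18, 19]). The idea of keeping the state constraint as a hard constraint on a short initial interval goes back to [6]. The additional ingredient is a metric weighted by $\Theta$.

**Proposition 4.1.** *Let $(x^*,u^*,y^*)$ be a local minimizer of (2.3) satisfying (H1), (H2) and (Q). Then the nondegenerate principle holds.*

*Proof.* In Steps 1–3, fix $s\in(0,\delta)$ and comparison controls $v_{M+1},\dots,v_{M+N}$ that equal $u^*$ on $[0,s]$. Put $v_0=u^*$ and $\xi^i=\xi[\Delta_{v_{M+i}}]$ for $1\le i\le N$.

*Step 1: weighted estimates.* Let
$$b=1+\varsigma(\cdot,u^*)+\sum_j(|\Delta_{v_j}|+\varsigma_{v_j})\in L^1 .$$
For measurable controls taking values in $\{v_0(t),\dots,v_{M+N}(t)\}$, define
$$D(u,u')=\int_0^Tb\,1_{u\ne u'}+\sup_{0<t\le s}\frac1{\Theta(t)}\int_0^t\rho\,1_{u\ne u'} .$$
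The set $V_r=\{u:D(u,u^*)\le r\}$ is complete. Indeed, a Cauchy sequence has a subsequence that is eventually constant at almost every $t$, and Fatou's lemma applies. Let $\bar\Theta=\Theta$ on $[0,s]$ and $\bar\Theta=1$ on $(s,T]$.

In the tube, $\phi(t,\cdot,u(t))$ is $b(t)$-Lipschitz, and
$$|\phi(t,x,u)-\phi(t,x,u')|\le1_{u\ne u'}\big(|\Delta_u|+|\Delta_{u'}|+2b|x-x^*|\big).$$
Also $|\Delta_u|\le\rho$ on $[0,s]$. Apply Gronwall's lemma, first with $u'=u^*$ and then in general. For small $r$, each $u\in V_r$ has a trajectory $x_u$ in the tube, and
$$\|x_u-x_{u'}\|_{W^{1,1}}\le CD(u,u'),\qquad|x_u(t)-x_{u'}(t)|\le CD(u,u')\bar\Theta(t).\tag{4.3}$$

Introduce the remainders
$$z_u=x_u-x^*-\xi[\Delta_u],\qquad\mathscr E_u=g(\cdot,x_u)-g^*-\gamma^\top\xi[\Delta_u].$$
We claim that, for $u,u'\in V_r$,
$$|z_u(t)-z_{u'}(t)|+|\mathscr E_u(t)-\mathscr E_{u'}(t)|\le\varpi(r)D(u,u')\bar\Theta(t)^{1+\nu},\tag{4.4}$$
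where $\varpi(r)\to0$ as $r\downarrow0$.

We have $z_u(0)=0$ and $\dot z_u=Az_u+\mathscr N_u$, where $\mathscr N_u=\phi(t,x_u,u)-\phi(t,x^*,u)-A(x_u-x^*)$. Let $\bar\varsigma=\max_j\varsigma_{v_j}$. Let $o_r(t)$ be the supremum of $|\nabla_x\phi(t,x,u^*(t))-A(t)|$ over $|x-x^*(t)|\le Cr\bar\Theta(t)$. Then
$$|\mathscr N_u-\mathscr N_{u'}|\le(o_r+\bar\varsigma\,1_{u\ne u^*})|x_u-x_{u'}|+2\bar\varsigma\,1_{u\ne u'}|x_{u'}-x^*| .$$
By (4.3), the integral of the right side over $[0,t]$ is at most $C(\|o_r\|_{L^1}+r)D(u,u')\bar\Theta(t)$. Moreover, $\|o_r\|_{L^1}\to0$ by dominated convergence. This gives the bound on $z_u-z_{u'}$ if $\nu=0$ or $t>s$. If $\nu>0$ and $t\le s$, use instead $o_r\le\ell\,(Cr\Theta)^\nu$ and $\bar\varsigma\le\rho/\nu$. The integral is then at most $C(r^\nu+r)D(u,u')\Theta(t)^{1+\nu}$. Finally,
$$\mathscr E_u-\mathscr E_{u'}=\big[g(\cdot,x_u)-g(\cdot,x_{u'})-\gamma^\top(x_u-x_{u'})\big]+\gamma^\top(z_u-z_{u'}).$$
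The bracket is bounded as required by (4.3), using (H2) or $(L_\nu)$. This proves (4.4).

*Step 2: Ekeland's principle.* For a small fixed $r$, consider the complete metric space
$$X=\{(u,y):u\in V_r,\ |y-y^*|\le r,\ g(t,x_u(t))\le0\text{ on }[0,s]\}.$$
Let $E$ be the set in (2.1), intersected with a small closed ball about $(e^*,J(e^*))$. For $\kappa>0$, define
$$Z(u,y)=(x_u(T),y,J(e^*)-\kappa),\qquad\Gamma(u)=\max\Big\{0,\max_{[s,T]}g(t,x_u(t))\Big\},$$
$$\Psi=\big(\operatorname{dist}(Z,E)^2+\Gamma^2\big)^{1/2}.$$
The function $\Psi$ is continuous, it is positive on $X$ by local minimality, and $\Psi(u^*,y^*)\le\kappa$. Ekeland's principle gives $(\bar u,\bar y)\in X$, within distance $\sqrt\kappa$ of $(u^*,y^*)$, such that $\bar\Psi=\Psi(\bar u,\bar y)\le\kappa$ and
$$\Psi(u,y)\ge\bar\Psi-\sqrt\kappa\,\big(D(u,\bar u)+|y-\bar y|\big)\quad\text{on }X.\tag{4.5}$$
Let $e_\kappa$ be a point of $E$ nearest to $Z(\bar u,\bar y)$. Along a sequence $\kappa\downarrow0$, the unit vectors
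$$(\pi_\kappa,\mu_\kappa)=\big(Z(\bar u,\bar y)-e_\kappa,\ \Gamma(\bar u)\big)/\bar\Psi$$
converge to a unit vector $(\pi,\mu)$ with $\pi\in N(E,(e^*,J(e^*)))$ and $\mu\ge0$.

*Step 3: variations.* Let $\Sigma=\{\alpha\in\mathbb R_+^{N+1}:\sum_{i=0}^N\alpha_i\le1\}$ and $\xi_\alpha=\sum_i\alpha_i\xi^i$. Fix $\alpha\in\Sigma$ with $\alpha_0>0$, and fix $y'\in\mathbb R^d$. Set
$$\vartheta_j=\alpha_0\theta_j\ \ (1\le j\le M),\qquad\vartheta_{M+i}=\alpha_i\ \ (1\le i\le N),\qquad\vartheta_0=1-\sum_{j\ge1}\vartheta_j,\qquad\varepsilon=\kappa\bar\Psi .$$
Apply Lemma 2.1 with weights $\varepsilon\vartheta_j$, tolerance $\varepsilon^2\Theta^{1+\nu}$, and
$$h_j=\big(b,\ \rho1_{v_j\ne\bar u},\ \Phi(0,\cdot)(\Delta_{v_j}-\Delta_{\bar u})\big).$$
Let $\tilde u=v_j$ on $E_j$ and $\tilde u=\bar u$ elsewhere. On $[0,s]$, we have $\sum_j\vartheta_j1_{v_j\ne\bar u}\le\theta+1_{\bar u\ne u^*}$. Hence, with constants independent of $\kappa$,
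$$D(\tilde u,\bar u)\le C\varepsilon,\qquad\xi[\Delta_{\tilde u}]=(1-\varepsilon)\xi[\Delta_{\bar u}]+\varepsilon\xi_\alpha+O(\varepsilon^2\Theta^{1+\nu}).$$
For $0<t\le s$, it follows that
$$g(t,x_{\tilde u})=(1-\varepsilon)g(t,x_{\bar u})+\varepsilon(g^*+\alpha_0\gamma^\top\xi^0)+(\mathscr E_{\tilde u}-\mathscr E_{\bar u})+\varepsilon\mathscr E_{\bar u}+O(\varepsilon^2\Theta^{1+\nu}).$$
For small $\kappa$, both $\bar u$ and $\tilde u$ lie in $V_{2\sqrt\kappa}$. By (4.1), (4.4) and $g^*\le0$, the right side is at most $\varepsilon(-\alpha_0c+o(1))\Theta(t)^{1+\nu}$, uniformly in $t$, as $\kappa\downarrow0$. Thus $(\tilde u,\bar y+\varepsilon y')\in X$ for small $\kappa$. Estimate (4.4) also shows that $(x_{\tilde u}-x_{\bar u})/\varepsilon\to\xi_\alpha$ uniformly on $[0,T]$.

Write $\tilde\Psi=\Psi(\tilde u,\bar y+\varepsilon y')$. Use (4.5), and bound the new distance to $E$ by the distance to $e_\kappa$. Since $\varepsilon/\bar\Psi=\kappa$, we obtain
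$$-C\sqrt\kappa\le\frac{\tilde\Psi^2-\bar\Psi^2}{2\varepsilon\bar\Psi}\le\pi_\kappa^\top(\xi_\alpha(T),y',0)+\mu_\kappa\frac{\Gamma(\tilde u)-\Gamma(\bar u)}\varepsilon+o(1).$$
The last quotient is bounded. If $\mu>0$, then $\Gamma(\tilde u)\ge\mu_\kappa\bar\Psi-C\varepsilon>0$ for small $\kappa$, so $\Gamma(\tilde u)=g(t_\kappa,x_{\tilde u}(t_\kappa))$ for some $t_\kappa\in[s,T]$. The quotient is then at most $\gamma(t_\kappa)^\top\xi_\alpha(t_\kappa)+o(1)$. By upper semicontinuity, the cluster points of $t_\kappa$ lie in $I_s=I\cap[s,T]$. Therefore
$$0\le\pi^\top(\xi_\alpha(T),y',0)+\mu\max_{I_s}\gamma^\top\xi_\alpha ,$$
where the last term is omitted if $\mu=0$.

By continuity, this inequality holds for all $\alpha\in\Sigma$. Taking $\alpha=0$ shows that $\pi=(\zeta,0,-\tau)$. By (2.1),
$$\tau\ge0,\qquad(\zeta,0)\in\tau\partial J(e^*)+N(\Omega,e^*).\tag{4.6}$$
If $\mu>0$, apply the minimax theorem to $\Sigma$ and the weak* compact convex set of nonnegative measures of mass $\mu$ on $I_s$. If $\mu=0$, take the zero measure. In either case we obtain $\lambda$ such that $(\tau,\zeta,\lambda)\ne0$ and
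$$\zeta^\top\xi^i(T)+\int\gamma^\top\xi^i\,d\lambda\ge0\qquad(0\le i\le N).\tag{4.7}$$

*Step 4: passage to the limit.* Let $w$ range over a countable dense subset of $\mathscr U$. Consider the countably many controls that equal $w$ on a set
$$\{t\in[t',t'']\cap[0,T]:|\Delta_w(t)|+\varsigma_w(t)\le L\},\qquad 0<t'<t''\text{ rational},\ L\in\mathbb N,$$
and equal $u^*$ elsewhere. Enumerate them as $v_{M+1},v_{M+2},\dots$. For each $N$, Steps 1–3 with a sufficiently small $s$ give $(\tau_N,\zeta_N,\lambda_N)$. Since $g^*=0$ on $I$, (4.1) and (4.7) with $i=0$ imply
$$c\int_{(0,\delta)}\Theta^{1+\nu}d\lambda_N\le C\big(|\zeta_N|+\lambda_N([\delta,T])\big),\tag{4.8}$$
with $C$ independent of $N$. We may therefore normalize so that $\tau_N+|\zeta_N|+\lambda_N([\delta,T])=1$.

By (4.8), the measures $\lambda_N$ are bounded on each compact subset of $(0,T]$. Pass to a subsequence along which $(\tau_N,\zeta_N)\to(\tau,\zeta)$ and $\lambda_N\to\lambda$ against continuous functions vanishing near $0$. Since $[\delta,T]$ is compact, $\tau+|\zeta|+\lambda([\delta,T])\ge1$. The support condition and (4.6) persist. So does (4.7) for every $i\ge1$, because $\xi^i$ vanishes near $0$.

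Define $R$ by (2.2) with $R(T)=-\zeta$. By Fubini's theorem, (4.7) reads $\int_0^TR^\top\Delta_{v_{M+i}}\le0$. Lebesgue's differentiation theorem gives $R^\top\Delta_w\le0$ a.e. for each $w$ in the dense set. Continuity of $\phi$ extends this to all $w\in\mathscr U$. □

**Proposition 4.2.** *Assume (H1) and (H2). Each of (N) and (I$_r$) implies (Q). Under (N) or (I$_1$), the measure of every extremal pair is finite.*

*Proof.* Under (N), take $\nu=0$, $v_1=u^*$, $\rho=1$ and $\theta(t)=\min\{1,\min_{[t,\delta]}(-g^*)\}$ on $(0,\delta]$. This weight is positive and nondecreasing, so $0<\Theta(t)\le-\delta g^*(t)$, which gives (Q). Finiteness follows from the support condition.

Suppose that the constraint has order at least $r$, and put $q_j(t)=\nabla_x\psi_j(t,x^*(t))$. For $j\le r-2$, the identity defining $\psi_{j+1}$ gives $q_j^\top\Delta_w=0$. Differentiating that identity in $x$ gives $\dot q_j+A^\top q_j=q_{j+1}$. Thus $\partial_s^jk(s,t)=q_j(s)^\top\Phi(s,t)$ for $j\le r-1$. By Taylor's formula,
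$$k(s,t)\Delta_w(t)=\frac{(s-t)^{r-1}}{(r-1)!}\Big(\gamma_r^\top\Delta_w(t)+o(1)|\Delta_w(t)|\Big)\tag{4.9}$$
as $\delta\downarrow0$, uniformly in $w\in\mathscr U$ and $0\le t\le s\le\delta$.

Assume (I$_r$). Shrink $\mathscr D$ in each dyadic interval so that $|\Delta_v|+\varsigma_v$ is integrable on $\mathscr D$, while $\mathscr D$ still has positive measure in every initial interval. Set $v=u^*$ off $\mathscr D$ and $\rho=|\Delta_v|+\nu\varsigma_v$. For small $\delta\le1$, (4.9) gives $c'>0$ with
$$k(s,t)\Delta_v(t)\le-c'(s-t)^{r-1}\rho(t)\qquad(0\le t\le s\le\delta).\tag{4.10}$$
The function $h(t)=\int_0^t\min\{\rho,1\}$ is $1$-Lipschitz and positive for $t>0$. Let $p=1$ if $r=1$, and $p=1+(r-1)/\nu$ otherwise. On $[0,\delta]$, take $\theta=p\,h^{p-1}\min\{1,1/\rho\}$, which is at most one for small $\delta$. Then $\Theta=h^p$. Integrating (4.10) against $\theta$, and keeping only $t\le s-h(s)/2$, we obtain
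$$\gamma(s)^\top\xi^0(s)\le-c'\,(h(s)/2)^{r-1+p}\le-c''\,\Theta(s)^{1+\nu}.$$
Hence (Q) holds.

Finally, let $r=1$ and let $(R,\lambda)$ be an extremal pair. For almost every $t\in\mathscr D\cap(0,\delta)$, (2.2) and (4.10) yield
$$0\ge R(t)^\top\Delta_v(t)\ge\big(c'\lambda([t,\delta))-C|R(\delta)|\big)|\Delta_v(t)| .$$
Since $\Delta_v\ne0$ on $\mathscr D$, letting $t\downarrow0$ in $\mathscr D$ shows that $\lambda((0,\delta))<\infty$. □

The next alternative is the reason why no qualification is needed under (S) or (A).

**Proposition 4.3.** *Assume (H1), (H2), and either (S) or (A). Then (Q) holds, or there is an extremal pair with $R(T)=0$ and $\lambda\ne0$.*

*Proof.* For small $\varepsilon_0$ and $\delta$, $(L_1)$ holds, and $|\Delta_v|+\varsigma_v\le C|v-u^*|$ on $[0,\delta]$.

Assume (S), say with $\gamma_r^\top\phi_1(0,x_0)>0$, and let $v\equiv\min\mathscr U$. If $u^*\ne v$ on a set of positive measure in every initial interval, then (I$_r$) holds. Otherwise, $u^*=v$ a.e. near $0$. Then (4.9) gives $k(s,t)\Delta_w(t)\ge0$ for all $w$ and almost all $t\le s\le\delta$. If there is a contact time $s\in(0,\delta]$, the Dirac mass at $s$, with $R(T)=0$, defines an extremal pair. If there is none, (N) holds.

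Assume (A). The functions $x^*$, $\Phi$, $\gamma$ and $g^*$ are analytic at the origin. Unless (N) holds, we may suppose that $g^*=0$ on $[0,\delta]$. Consider the analytic functions
$$k_j(s,t)=k(s,t)B(t,x^*(t))e_j(t).$$
Each $k_j$ that is not identically zero can be written as
$$k_j(s,t)=(s-t)^{r_j}b_j(s,t),\qquad b_j(s,s)=\beta_js^{p_j}(1+O(s)),\qquad\beta_j\ne0 .$$
Choose an integer $p\ge2$ larger than all $r_j$ and $p_j$. Since $b_j$ is Lipschitz, for small $\delta<1$ we have
$$\operatorname{sign}(\beta_j)\,k_j(s,t)\ge(s-t)^ps^p\qquad(0\le t\le s\le\delta,\ s-t\le s^p).\tag{4.11}$$

*Case 1: some $\beta_j$ is negative.* Let $\eta(t)=\exp(-t^{-p})$. By (4.2) and measurable selection, there are $\theta(t)\in[0,1]$ and $v(t)\in\mathscr U$ such that $\theta(v-u^*)=\eta e_j+O(\eta^2)$ on $(0,\delta]$. Set $v=u^*$ after $\delta$. With $\rho=C|v-u^*|$, we have $\Theta\le C\eta$ on $(0,\delta]$.

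Apply (4.11) for $t\in[s-s^p,s]$, keeping only the contribution of $[s-s^p/2,\,s-s^p/4]$. For smaller $t$, use $|k_j|\le C$. This gives
$$\gamma(s)^\top\xi^0(s)\le-(s^p/4)^{p+1}s^p\,\eta(s-s^p/2)+C\eta(s-s^p)+C\eta(s)^2 .$$
The mean value theorem gives $\eta(s-s^p)\le e^{-1/s}\eta(s-s^p/2)$. Moreover, $\eta(s-s^p/2)=\eta(s)^{1+o(1)}$. Hence, for small $s>0$,
$$\gamma(s)^\top\xi^0(s)\le-\eta(s)^{3/2}\le-\Theta(s)^2 .$$
In particular $\xi^0(s)\ne0$, so $\Theta(s)>0$. Thus (Q) holds with $\nu=1$.

*Case 2: no $\beta_j$ is negative.* Take $\lambda(ds)=\exp(s^{-p})1_{(0,\delta]}(s)\,ds$. We claim that, for small $\delta$,
$$\int_t^\delta k_j(s,t)\,\lambda(ds)\ge0\qquad\text{for all }j\text{ and }0<t<\delta.\tag{4.12}$$
This is clear if $k_j\equiv0$, and it follows from (4.11) if $t+t^p\ge\delta$. Otherwise, the integrand is nonnegative on $[t,t+t^p]$. Keeping the contribution of $[t+t^p/4,\,t+t^p/2]$, we bound the integral below by
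$$(t^p/4)^{p+1}t^p\exp\big((t+t^p/2)^{-p}\big)-C\exp\big((t+t^p)^{-p}\big),$$
with $C$ independent of $\delta$. The two exponents differ by at least $2^{-p-2}/t$, so this expression is positive when $\delta$ is small. This proves (4.12).

Define $R$ by (2.2) with $R(T)=0$. Then $R=0$ after $\delta$. For $t<\delta$, (4.2) shows that $-R(t)^\top\Delta_w(t)$ is a nonnegative combination of the integrals in (4.12). Hence $(R,\lambda)$ is an extremal pair. □

We can now prove the main result.

**Theorem 4.4.** *Let $(x^*,u^*,y^*)$ be a local minimizer of (GBOCP) at which (H1)–(H4) and partial calmness hold. Assume one of (Q), (N), (I$_r$), (S) and (A). Then there exist*

- *scalars $\tau\ge0$ and $\beta>0$, and a vector $\eta_0\in\mathbb R^q_+$,*
- *a nonnegative measure $\lambda$ on $(0,T]$, finite on compact subsets, and a function $R:(0,T]\to\mathbb R^n$ of locally bounded variation,*
- *weights $\alpha_i\ge0$ with sum one, points $z_i\in\Lambda(e^*)$ and vectors $\eta_i\in\mathbb R^q_+$, for $1\le i\le l$, where $l\le n+d+1$,*

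*satisfying the following conditions.*

*$(\mathscr T_1)$ Enhanced nontriviality: $\tau+|R(T)|+\lambda((0,T])>0$.*

*$(\mathscr T_2)$ Adjoint equation: for $0<t<T$,*
$$R(t)=R(T)+\int_t^TA(s)^\top R(s)\,ds-\int_{[t,T]}\gamma(s)\,\lambda(ds).$$

*$(\mathscr T_3)$ Weierstrass–Pontryagin condition: for almost every $t$,*
$$R(t)^\top\phi(t,x^*(t),u^*(t))=\max_{w\in\mathscr U}R(t)^\top\phi(t,x^*(t),w).$$

*$(\mathscr T_4)$ Transversality:*
$$-R(T)=\tau\nabla_af(e^*)+\tau\beta\sum_{i=1}^l\alpha_i\big[\nabla_aF(e^*)^\top(y^*-z_i)-\nabla_aG(a^*,z_i)^\top\eta_i\big]+\nabla_aG(e^*)^\top\eta_0 .$$

*$(\mathscr T_5)$ Support condition: $\operatorname{supp}\lambda\subset I$.*

*$(\mathscr T_6)$ Variational inequality condition: $\eta_i\in\mathscr B(z_i)$ for $1\le i\le l$.*

*$(\mathscr T_7)$ Complementarity: $\eta_0^\top G(e^*)=0$.*

*$(\mathscr T_8)$ Multiplier condition:*
$$0=\tau\nabla_yf(e^*)+\tau\beta\sum_{i=1}^l\alpha_i\big[\nabla_yF(e^*)^\top(y^*-z_i)+F(e^*)\big]+\nabla_yG(e^*)^\top\eta_0 .$$

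*Moreover:*

*(a) Under (N) or (I$_1$), $\lambda$ is finite. The function $P(t)=R(t)-\int_{(0,t)}\gamma\,d\lambda$ then extends from $(0,T)$ to an absolutely continuous function on $[0,T]$, and $-\dot P=A^\top R$.*

*(b) If partial calmness is dropped, $(\mathscr T_1)$–$(\mathscr T_3)$, $(\mathscr T_5)$ and (a) still hold, together with $(-R(T),0)\in\tau\nabla f(e^*)+N(\operatorname{gph}S,e^*)$.*

*Proof.* By Proposition 3.1 and partial calmness, the point is a local minimizer of (2.3) with $J=f+\beta\varphi_{GF}$ and $\Omega=\{G\le0\}$. By Propositions 4.2 and 4.3, either (Q) holds or there is an extremal pair with $R(T)=0$ and $\lambda\ne0$. In the first case, Proposition 4.1 gives (2.4). In the second, (2.4) holds with $\tau=0$. Since (2.2) is the solution formula for $(\mathscr T_2)$, we obtain $(\mathscr T_1)$–$(\mathscr T_3)$ and $(\mathscr T_5)$.

Next, $\partial J(e^*)\subset\nabla f(e^*)+\beta\partial^c\varphi_{GF}(e^*)$, and the MFCQ gives
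$$N(\Omega,e^*)\subset\{\nabla G(e^*)^\top\eta_0:\eta_0\ge0,\ \eta_0^\top G(e^*)=0\}.$$
Insert these inclusions into (2.4), and apply Proposition 3.1 and Carathéodory's theorem. The two components of the resulting identity are $(\mathscr T_4)$ and $(\mathscr T_8)$, with multipliers satisfying $(\mathscr T_6)$ and $(\mathscr T_7)$.

Assertion (a) follows from Proposition 4.2 and $(\mathscr T_2)$. For (b), use $J=f$ and $\Omega=\operatorname{gph}S$. This set is locally closed because $\varphi_{GF}$ is continuous near $e^*$. □

**Example 4.5.** We add a follower to a control system familiar from the literature on degeneracy (see [1, 3]). Let $T=1$, $x_0=0$, $\mathscr U=[-1,1]$, and
$$\dot x_1=tu,\quad\dot x_2=u,\quad g=x_1,\quad f=-y,\quad F\equiv-1,\quad G(a,z)=(z-a_2,\ a_2-1-z).$$
Then $S(a)=\{a_2\}$ and $\varphi_{GF}=a_2-y$. Along every admissible pair, integration by parts gives
$$x_2(1)=x_1(1)+\int_0^1x_1(t)\,t^{-2}\,dt\le0 .$$
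Hence the zero process is optimal. It is partially calm with $\beta=1$, since $-y+\varphi_{GF}\ge-x_2(1)\ge0$ for $y\le x_2(1)$. Conditions (H1)–(H4) and (A) hold.

Conditions $(\mathscr T_4)$ and $(\mathscr T_6)$–$(\mathscr T_8)$ give $R(1)=(0,\tau)$. Thus $R(t)=(-\lambda([t,1]),\tau)$ for $t<1$, and $(\mathscr T_3)$ becomes $\lambda([t,1])=\tau/t$. Up to a positive factor, the only nontrivial solution is
$$\tau=1,\qquad\lambda=\delta_{\{1\}}+t^{-2}dt,\qquad R(t)=(-1/t,\,1)\quad(t<1).$$
Theorem 4.4 therefore yields a normal multiplier, although no nondegenerate multiplier with a finite measure exists.

## 5. DISCUSSION

We first compare Theorem 4.4 with [12, Theorem 4.2], taking the initial time there to be $0$. Besides smoothness, the MFCQ and partial calmness, that theorem assumes the following two conditions.

**(C5)** The sets $\phi(t,x,\mathscr U)$ are convex for $(t,x)$ near $(0,x_0)$.

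**(C6)** If $g(0,x_0)=0$, there are $c>0$ and an integrable control $\hat u$ such that $\phi(t,x_0,\hat u(t))$ and $\phi(t,x_0,u^*(t))$ are bounded for small $t$, and
$$\int_0^t\nabla_xg(s,x)^\top\big[\phi(\sigma,x_0,\hat u(\sigma))-\phi(\sigma,x_0,u^*(\sigma))\big]d\sigma\le-ct$$
for all small $s,t$ and all $x$ near $x_0$.

**Proposition 5.1.** *Assume (H1), (H2) and (C6), where $\hat u$ is bounded or $\varsigma(\cdot,\hat u(\cdot))$ is integrable. Then (N) or (I$_1$) holds.*

*Proof.* If $g(0,x_0)<0$, upper semicontinuity gives (N). Otherwise, let $\Delta^0$ be the bracket in (C6), so that $|\Delta^0|\le L$ near $0$ for some $L$. Gronwall's lemma gives $|x^*(t)-x_0|\le Ct$ for small $t$. Hence $\int_0^t|\Delta_{\hat u}-\Delta^0|=o(t)$. Here we use the integrable Lipschitz constants, or the uniform continuity of $\phi$ on compact sets when $\hat u$ is bounded. For $0<c'<c/L$ and all small $t>0$,
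$$\int_0^t\big(\gamma(0)^\top\Delta_{\hat u}+c'|\Delta_{\hat u}|\big)\le(-c+c'L+o(1))\,t<0 .$$
The integrand is therefore negative on a subset of $(0,t)$ of positive measure. □

Theorem 4.4(a) thus gives the full conclusion of [12, Theorem 4.2] without (C5). Condition (I$_1$) is strictly weaker than (C6). For $\dot x=tu$, $x_0=0$, $g=x$, $\mathscr U=\{-1,0,1\}$ and $u^*=0$, it holds while both (C5) and (C6) fail.

Inward pointing conditions on the data, of the kind used in [3, 4, 10], are also covered at the initial point. Suppose that the constraint has order at least $r$, that $g$ is $C^1$, and that $\phi$ and $\varsigma$ are bounded for $(t,x)$ near $(0,x_0)$. If $r\ge2$, suppose also $(L_\nu)$ with $\nu>0$. Put $\psi_r=\partial_t\psi_{r-1}+\nabla_x\psi_{r-1}^\top\phi$, and assume that $\psi_r(0,x_0,w)=-3c<0$ for some $w\in\mathscr U$. If $(g^*)^{(r)}=\psi_r(t,x^*,u^*)\le-c$ a.e. near $0$, then $g^*$ has finitely many zeros there, and (N) holds. Otherwise, $q_{r-1}^\top\Delta_w\le-c$ on a set of positive measure in every initial interval, and (I$_r$) holds.

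In the remaining examples, $T=1$ and $x_0=0$. The *trivial follower* is $K\equiv[0,1]$, $F\equiv1$, with $f$ independent of $y$. It satisfies (H3), (H4) and partial calmness, and $(\mathscr T_4)$ reduces to $R(1)=-\tau\nabla_af$.

**Remark 5.2.** Three of our requirements do not appear in [12]. In each example below, the zero process is optimal and satisfies the hypotheses of [12, Theorem 4.2], but not its conclusion.

(i) *Condition (H4).* Take $\dot x=0$, $g=x-1$, $G\equiv-1$, $F=y^2$ and $f=y$. Then $S\equiv\{0\}$. Partial calmness holds because $\varphi_{GF}=+\infty$ for $y\ne0$. Condition $(\mathscr T_8)$ forces $\tau=0$, and then $R=0$ and $\lambda=0$.

(ii) *Joint continuity of $\nabla_xg$.* Take the trivial follower, $f=x(1)$, and $\dot x=\max\{0,1-2t\}u$ with $|u|\le1$. Let $\chi\ge0$ be smooth, with compact support in $(-2,0)$ and $\chi>1$ on $[-1,-\frac12]$. Put $g=x-1$, except that
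$$g(\tfrac34,x)=x,\qquad g(\tfrac34+2^{-k},x)=x+2^{-k}\chi(2^kx)\quad(k\ge2).$$
Admissibility forces $x(1)=0$. We have $R(t)=-\tau-\lambda([t,1])$, and $(\mathscr T_3)$ forces this to vanish for $t<\frac12$.

(iii) *The proviso on $\hat u$.* In Example 4.5, add a state with $\dot x_3=1$ and a control $u_2\ge0$. Replace the first equation by $\dot x_1=tu+(x_3-t)u_2^2$. The new term vanishes along every trajectory, so the process with zero controls remains optimal and has no nondegenerate multiplier with a finite measure. Yet (C5) holds, and (C6) holds with $\hat u=(0,t^{-1/2})$.

The next two examples show that the hypotheses of Theorem 4.4 cannot be relaxed in the obvious ways, even when infinite measures are allowed.

**Example 5.3** (Requirement (4.2) cannot be omitted). Take the trivial follower, $f=-x_3(1)$, $g=x_1$, and
$$\dot x_1=x_2+u_1,\quad\dot x_2=x_3+u_2,\quad\dot x_3=u_3,\qquad\mathscr U=\{w:w_1,w_3\in[0,1],\ w_2^2\le4w_1w_3\}.$$
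The system is linear, and $\mathscr U$ is compact and convex. Along an admissible pair, for $\omega\ge1$,
$$\frac d{dt}\Big[e^{-\omega t}(\omega^2x_1+\omega x_2+x_3)\Big]\ge e^{-\omega t}(\omega^2u_1+\omega u_2+u_3)\ge0 .$$
Hence, for $t<1$,
$$0\le\int_0^t(\omega^2u_1+\omega u_2+u_3)\le C\omega^2e^{-\omega(1-t)}.$$
The integral is a polynomial in $\omega$ that tends to zero as $\omega\to\infty$, so it vanishes. Thus $u^*=0$ is the only admissible control, and it is optimal.

Suppose that $(\mathscr T_2)$–$(\mathscr T_4)$ hold, and put $h=-R_3$. Then $\dot h=R_2$, $\ddot h=-R_1=\lambda([t,1])$ and $h(1)=-\tau$. Condition $(\mathscr T_3)$ gives $h\ge0$ and $\dot h^2\le h\ddot h$ a.e. Therefore $\tau=0$, and $\log h$ is convex on each component of $\{h>0\}$. At the right endpoint of such a component, $\log h$ would tend to $-\infty$, which is impossible for a convex function. So $h=0$, and $(\mathscr T_1)$ fails.

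**Example 5.4** (Analyticity is needed, and the exponent $2$ is sharp). For $k\ge0$, let $t_k=2^{-k}$ and $c_k=\exp(-2^k)$. Let $j(k)=1$ for even $k$ and $j(k)=2$ for odd $k$. Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$, supported in $[0.6,0.7]$ and $[0.8,1.15]$ respectively, with $\chi_1\not\equiv0$ and $\chi_2=1$ on $[0.9,1.1]$. Put $a_k(t)=c_k\chi_1(t/t_k)$. Take the trivial follower, $f=x_1(1)$, $\mathscr U=[-1,1]$, and
$$\dot x_j=u\sum_{k:\,j(k)=j}a_k(t)\quad(j=1,2),\qquad\dot x_3=0,$$
$$g=x_3-e^{-1/t}\sin^2(\pi\log_2t)+\sum_kc_k\chi_2(t/t_k)\big(x_{j(k)}^2-c_kx_{j(k+1)}\big).$$
All the data are $C^\infty$ on $[0,1]$.

For an admissible pair, the numbers $y_k=x_{j(k)}(t_k)$ satisfy $|y_k|\le1$ and $y_k^2\le c_ky_{k+1}$. Iteration gives $|y_0|\le e^{-N/2}$ for every $N$. Thus $x_1(1)=0$, and $u^*=0$ is optimal.

Suppose that $(\mathscr T_2)$–$(\mathscr T_5)$ hold. The measure $\lambda$ is carried by the points $t_k$, and $R$ is constant between them. At $t_k$, only $R_3$ and $R_{j(k+1)}$ can jump, the latter by $-c_k^2\lambda(\{t_k\})$. By $(\mathscr T_3)$, $R_{j(k)}=0$ on $(t_{k+1},t_k)$. The component $R_{j(k+1)}$ vanishes on $(t_{k+2},t_{k+1})$ and does not jump at $t_{k+1}$, so it also vanishes on $(t_{k+1},t_k)$. Hence $\lambda(\{t_k\})=0$ for $k\ge1$. The jump relation at $t=1$ gives $\tau=\lambda(\{1\})=0$. Thus $(\mathscr T_1)$ fails.

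Nevertheless, (4.1) holds with any exponent $p>2$ in place of $1+\nu$. Choose $2<p_1<p$ and put $d_k=\exp(-p_1^k)$. Take $v\equiv1$ and $\rho=\sum_ka_k$. For large $k$, take $\theta=d_k/\int a_k\le1$ on $(t_{k+1},t_k)$. Then $0<\Theta\le2d_k$ on $[0.55t_k,1.1t_k]$. The function $g^*+\gamma^\top\xi^0$ is at most $-c_{k+1}/C$ on $[0.55t_k,0.9t_k]$, and at most $-c_k^2d_{k+1}$ on $[0.9t_k,1.1t_k]$. For large $k$, both bounds are below $-(2d_k)^p$.

## 6. CONCLUSIONS

We have derived nondegenerate Pontryagin conditions for generalized bilevel optimal control problems without convexity of the velocities, under a weak Slater condition at the initial time. This condition follows from a positive-measure inward condition of any order, with Hölder gradients required beyond order one. In the first-order case, the measure multiplier is finite. Allowing infinite mass near the initial time removes the need for a qualification of the state constraint in the classes (S) and (A). As in other Fritz John rules, the multiplier obtained may be abnormal. The examples show that infinite mass can be necessary, that neither analyticity nor (4.2) can be dropped from (A), and that the exponent $2$ in (Q) cannot be increased. Several simultaneous state constraints and nonsmooth dynamics are not covered.
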